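# Limit Sets of E-efficient Points for Epiconvergent Sequences of Convex Functions

Claude

*Autonomous unpublished manuscript*

We determine the possible limits of the efficient sets of strictly cone-convex problems whose epigraphs converge in the sense of Mosco. The spaces are reflexive and the decision space is separable. The improvement set, together with the origin, is a closed convex cone with a bounded base containing the solid ordering cone. The feasible sets are closed, convex and uniformly bounded, and the objectives are continuous, with relatively compact ranges that form a recessively compact sequence. In two explicit cases the efficient sets always converge weakly to the efficient set of the limit problem. In every other case, and for every limit problem, the limits are exactly the weakly compact, weakly connected sets of feasible points that contain its efficient set. If the objectives also converge weak-weak continuously to a weakly continuous function, the limits must be unions of arcs of a special kind. This condition is exact for a class of problems ordered by the infinite dimensional Lorentz cone.

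*Keywords:* Vector optimization, improvement sets, Mosco convergence, continuous convergence, efficient points, continua.

*2010 Mathematics Subject Classification:* 49J45, 49K40, 90C29, 90C31.

## 1. Introduction

In scalar minimization, Mosco convergence of the epigraphs forces every weak cluster point of minimizers to minimize the limit function. Stability in vector problems has been studied in [1, 6, 8, 11] for cones, and in [7, 13] for the improvement sets of Chicco et al. [3]. Our starting point is Theorem 5.29 of Oppezzi and Rossi [13]. Under suitable convexity and compactness assumptions, it states that if the epigraphs converge in the sense of Mosco, then each efficient point of the limit problem is a weak limit of efficient points. The opposite inclusion is obtained there under further hypotheses. One of them, labelled (c), is the weak-strong continuous convergence of the objectives. We ask when (c) is needed, and what can happen without it.

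Remark 5.31(b) of [13] offers an example to show that (c) cannot be omitted. However, the epigraphs of its functions $t\mapsto(t,-\sqrt t/n)$ converge to the epigraph of $t\mapsto(t,0)$, and not to that of the proposed limit $t\mapsto(t^2,t^4)$. No example with convex objectives exists on that feasible set (Remark 3.4). Here is a valid one in the plane, for the usual order of $\mathbb R^2$. Take $A=[0,1]\times\{0\}$, $A_n=[0,1]\times[0,1/n]$ and
$$f(x,0)=(x^2,x^2),\qquad f_n(x,t/n)=\big(x^2+t^2+nt,\ (x-t)^2+t^2-2t\big).$$
The epigraphs converge, because an upper bound on the first criterion forces $t\to0$. The efficient set of $f_n$ is connected and contains the minimizers $(0,0)$ and $(1,1/n)$ of the two criteria. It therefore converges to all of $A$, although only the origin is efficient for $f$.

Our main result, Theorem 4.3, shows that this behaviour is the rule. It concerns the strictly convex problems on bounded sets described in Section 2, a class in which all the hypotheses of [13, Theorem 5.29] except (c) hold. Assumption (c) is superfluous in two cases:

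- the decision space has finite dimension and the limit feasible set has interior points;
- the dual cone of the improvement set has a norm compact base interior to the dual of the ordering cone.

In all the remaining cases, *every* weak continuum lying between the efficient set and the feasible set is a limit of efficient sets, and there are no other limits. Thus connectedness is the only thing that can be added to the lower inclusion of [13]. This holds for each limit problem, already with two criteria. If the feasible set has infinite dimension, it is enough to perturb the objective.

We then examine the weak-weak continuous convergence, also defined in [13], for weakly continuous limit objectives. It does not replace (c) in general, but it forces the limit sets to be unions of arcs with a monotonicity property. For the infinite dimensional Lorentz cone, objectives with values in its axis, and three spare dimensions in the decision space, all weakly closed unions of such arcs occur. For general cones we obtain only the necessary condition on the limit sets.

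The positive results rest on classical ideas: connectedness through linear scalarization [9], the good behaviour of convex functions at interior points [15], and the use of dilating cones, as in the study of Henig efficiency in [8]. Lemma 5.4 adapts de Finetti's idea of building a convex function from nested convex sets [5], which Bolte and Pauwels [2] used to produce pathological regularization paths. We know of no earlier description of the limit sets under either convergence.

Section 2 fixes the setting, and Section 3 treats the two stable cases. Section 4 contains the construction and the main theorem. Section 5 is devoted to weak-weak continuous convergence.

## 2. Preliminaries and definitions

Throughout, $X$ is a separable reflexive Banach space and $Y\ne\{0\}$ is a reflexive Banach space. We fix closed convex cones $C\subseteq K\subset Y$ and a point $e\in\operatorname{int}C$. We assume that $K$ has a bounded base, and we put $E=K\setminus\{0\}$. Then $E+C=E$ and $0\notin E$, so $E$ is an improvement set with respect to $C$. The choice $K=C$ gives ordinary efficiency.

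This form of $E$ comes from [13]. The hypotheses of the convergence statement in its Theorem 5.29 make $E\cup\{0\}$ a closed convex cone which is "w-closely supported". For a pointed cone this amounts to having a bounded base (see [4, Section 2]).

Let $C^*$ and $K^*$ be the positive dual cones. A functional $p$ lies in $\operatorname{int}C^*$ iff $p(c)\ge\delta\|c\|$ on $C$ for some $\delta>0$. The set
$$D=\{q\in K^*:\ q(e)=1\}$$
is convex and weakly compact. We fix $p_0\in D$ and $\delta_0>0$ with $p_0(y)\ge\delta_0\|y\|$ on $K$. Since $p_0\in\operatorname{int}C^*$, the set $D\cap\operatorname{int}C^*$ is norm dense in $D$.

**Definition 2.1.** A *problem* is a pair $(f,A)$ such that

- $A\subset X$ is nonempty, closed, bounded and convex;
- $f:A\to Y$ is continuous and $f(A)$ is relatively norm compact;
- $f$ is *strictly $C$-convex*, that is, $\lambda f(a)+(1-\lambda)f(b)-f(\lambda a+(1-\lambda)b)\in\operatorname{int}C$ whenever $a\ne b$ and $0<\lambda<1$.

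We set
$$\operatorname{epi}f=\{(x,y)\in A\times Y:\ y-f(x)\in C\},\qquad \operatorname{Eff}(f,A)=\{x\in A:\ (f(x)-E)\cap f(A)=\emptyset\}.$$

**Definition 2.2.** A sequence of problems $(f_n,A_n)$ is *admissible* for the problem $(f,A)$ iff the following conditions hold.

(A1) The set $\bigcup_nA_n$ is bounded, and all weak cluster points of sequences $z_n\in A_n$ belong to $A$.

(A2) The sequence $(f_n(A_n))$ is recessively w-compact [10, 13]. This means that every unbounded sequence $y_k\in f_{n_k}(A_{n_k})$ has a subsequence along which $t_ky_k\rightharpoonup d\neq0$ for some positive $t_k\to0$.

(A3) The sets $\operatorname{epi}f_n$ converge to $\operatorname{epi}f$ in the sense of Mosco. This means that each point of $\operatorname{epi}f$ is the strong limit of a sequence of points of $\operatorname{epi}f_n$, called a *recovery sequence*, and that all weak cluster points of sequences in $\operatorname{epi}f_n$ belong to $\operatorname{epi}f$.

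We abbreviate $\operatorname{Eff}_n=\operatorname{Eff}(f_n,A_n)$.

Let $(x_k^*)$ be dense in the unit ball of $X^*$. The norm $|x|_w=\sum_{k\ge1}2^{-k}|x_k^*(x)|\le\|x\|$ induces the weak topology on bounded sets. We denote by $d_H$ the associated Hausdorff distance. For uniformly bounded nonempty sets $S_n$ and a nonempty weakly compact set $L$, we write $S_n\to L$ iff $d_H(S_n,L)\to0$. This is the same as Kuratowski–Painlevé convergence in the weak topology.

A *continuum* is a nonempty weakly compact and weakly connected set. The continua contained in a closed ball form a compact metric space under $d_H$ [12, Chapter IV].

We write $qf$ for $q\circ f$. For $q\in D$ this function is continuous and strictly convex. Hence it is weakly lower semicontinuous and has a unique minimizer $x(q)$ on $A$. The minimizer of $qf_n$ on $A_n$ is denoted by $x_n(q)$.

**Lemma 2.3.** *For every problem $(f,A)$ the map $q\mapsto x(q)$ is continuous for the weak topologies, and $\operatorname{Eff}(f,A)=x(D)$. In particular, $\operatorname{Eff}(f,A)$ is a continuum.*

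*Proof.* If a net $q_\alpha$ converges weakly to $q$ in $D$, then $q_\alpha f\to qf$ uniformly, because $f(A)$ is relatively compact. So every weak cluster point of $x(q_\alpha)$ minimizes $qf$. This proves continuity.

If $f(x(q))-f(a)\in E$, then $a\neq x(q)$ and $qf(a)\le qf(x(q))$, which is impossible. Conversely, if $x$ is efficient, the convex sets $f(A)+C$ and $f(x)-\operatorname{int}K$ are disjoint. A separating functional, once normalized, is an element $q\in D$ with $x=x(q)$. □

**Remark 2.4.** Admissible sequences satisfy all the hypotheses of [13, Theorem 5.29] other than (c). The conditions on recession directions in $X$ hold by boundedness, and the $C$-path connection condition holds by convexity. For the domination property, note that the minimizer of $p_0f_n$ on the closed convex set $\{x\in A_n: f_n(a)-f_n(x)\in K\}$ is efficient, for each $a\in A_n$. The other hypotheses are immediate from the setting.

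## 3. Convergence of E-efficient points

In this section $(f_n,A_n)$ is admissible for $(f,A)$. The statements also apply to its subsequences.

**Lemma 3.1.** *Let $p_n\to p\in\operatorname{int}C^*$ in norm.*

(i) *If $A_n\ni z_n\rightharpoonup z$, then $\liminf p_nf_n(z_n)\ge pf(z)$.*

(ii) *If $p_n\in D$, then $x_n(p_n)\rightharpoonup x(p)$.*

*Proof.* (i) Put $y_n=f_n(z_n)$ and pass to a subsequence realizing the lower limit. If $(y_n)$ is bounded, we may assume $y_n\rightharpoonup y$. Then $y-f(z)\in C$ by (A3), and the inequality follows.

Otherwise, (A2) gives a subsequence with $t_ny_n\rightharpoonup d\ne0$. Let $(a_n,b_n)$ be a recovery sequence for $(z,f(z))$. For large $n$ the points $(1-t_n)(a_n,b_n)+t_n(z_n,y_n)$ lie in $\operatorname{epi}f_n$, and they converge weakly to $(z,f(z)+d)$. Thus $d\in C\setminus\{0\}$, so $p(d)>0$ and $p_n(y_n)\to+\infty$.

(ii) Let $z$ be a weak cluster point of $x_n(p_n)$. Given $a\in A$, take a recovery sequence $(a_n,b_n)$ for $(a,f(a))$. Since $p_nf_n(x_n(p_n))\le p_n(b_n)$, part (i) gives $pf(z)\le pf(a)$. □

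**Proposition 3.2.** *Every subsequence of $(\operatorname{Eff}_n)$ has a convergent subsequence. Each limit $L$ is a continuum with $\operatorname{Eff}(f,A)\subseteq L\subseteq A$.*

*Proof.* By Lemma 2.3 and (A1), limits exist and are continua contained in $A$. By Lemma 3.1(ii), each of them contains $x(D\cap\operatorname{int}C^*)$, which is weakly dense in $x(D)$. □

The inclusion $\operatorname{Eff}(f,A)\subseteq L$ is the one proved in [13]. We now single out two conditions:

**(I)** $\dim X<\infty$ and $\operatorname{int}A\ne\emptyset$;

**(II)** $D$ is a norm compact subset of $\operatorname{int}C^*$.

When $\dim Y<\infty$, condition (II) means that $C\setminus\{0\}\subseteq\operatorname{int}K$. It always fails if $K=C$ and $\dim Y\ge2$.

**Proposition 3.3.** *If* (I) *or* (II) *holds, then $\operatorname{Eff}_n\to\operatorname{Eff}(f,A)$.*

*Proof.* Suppose that, along a subsequence, $z_n=x_n(q_n)\rightharpoonup z$ and $q_n\rightharpoonup q$. It suffices to prove that $z=x(q)$. Under (II) this follows from Lemma 3.1(ii).

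Assume (I). We claim that
$$b_n\to b\in\operatorname{int}A\quad\Longrightarrow\quad b_n\in A_n\ \text{for large }n,\ \text{ and }\ \|f_n(b_n)-f(b)\|\to0.\tag{1}$$
Take a simplex in $A$ with $b$ in its interior, and recovery sequences at its vertices. By convexity there are a ball $U$ centred at $b$ and a constant $M$ with the following property: for large $n$, every $u\in U$ admits $y$ with $(u,y)\in\operatorname{epi}f_n$ and $\|y\|\le M$.

Let $(a_n,c_n)$ be a recovery sequence for $(b,f(b))$, and put $\lambda_n=\|b_n-a_n\|^{1/2}+1/n$. Then $b_n=(1-\lambda_n)a_n+\lambda_nu_n$ with $u_n\to b$. Hence, for large $n$, $(b_n,y_n)\in\operatorname{epi}f_n$ for some $y_n\to f(b)$. Finally,
$$\delta_0\|y_n-f_n(b_n)\|\le p_0(y_n)-p_0f_n(b_n),$$
and the upper limit of the right side is nonpositive by Lemma 3.1(i). This proves (1).

Now let $b\in\operatorname{int}A$ and $0<s<1$. By minimality and convexity,
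$$q_nf_n((1-s)z_n+sb)\le q_nf_n(b)$$
for large $n$. From (1) we get $qf((1-s)z+sb)\le qf(b)$. Letting $s\to0$, and using the density of $\operatorname{int}A$ in $A$, we obtain $z=x(q)$. □

**Remark 3.4.** The argument for (I) uses neither the boundedness of the feasible sets nor the strictness of the convexity of $f_n$. In particular, it applies when $X=\mathbb R$ and $A_n=A=[0,\infty[$, which is the setting of [13, Remark 5.31(b)].

## 4. Efficient sets with a prescribed limit

If (II) fails, one can cut very small slices from $D$ by vectors on which every functional in $\operatorname{int}C^*$ is eventually positive. The convergence of the epigraphs will not detect what happens in such slices.

We use the following known fact [14, Chapter 5]. Put $m(y)=\min_{q\in D}q(y)$. Since $Y$ is reflexive, for a dense set of $y\in Y$ the diameter of the slice $\{q\in D:q(y)\le m(y)+\varepsilon\}$ tends to $0$ with $\varepsilon$.

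**Lemma 4.1.** *If* (II) *fails, there exist $w_n\in Y$ and $p_n\in D$ such that*

(i) $p_n(w_n)=m(w_n)=-1$;

(ii) *the slice $S_n=\{q\in D:q(w_n)\le0\}$ has norm diameter at most $1/n$;*

(iii) $\liminf p(w_n)/\|w_n\|>0$ *for every $p\in\operatorname{int}C^*$.*

*Proof.* We first find a bounded sequence $(y_n)$ such that
$$\liminf\big(p(y_n)-m(y_n)p(e)\big)>0\qquad\forall\,p\in\operatorname{int}C^*.\tag{2}$$
If some $q\in D$ is not in $\operatorname{int}C^*$, then $q$ vanishes at a point $c$ of the weakly compact base $C\cap\{p_0=1\}$. Then $m(c)=0$, and $y_n=c$ satisfies (2).

Otherwise $D$ is not norm compact. So there are $q_n\rightharpoonup q$ in $D$, unit vectors $v_n\rightharpoonup v$, and $\delta>0$ with $(q_n-q)(v_n)\le-\delta$. For $y_n=v_n-v$ we obtain
$$y_n\rightharpoonup0,\qquad\limsup q_n(y_n)\le-\delta,\tag{3}$$
and (2) follows again.

The function $m$ is Lipschitz, so (2) survives if each $y_n$ is moved by at most $1/n$. We may therefore assume that, for some $\varepsilon_n\in\,]0,1/n[$, the slice $\{q\in D:q(y_n)\le m(y_n)+\varepsilon_n\}$ has diameter at most $1/n$. Put
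$$w_n=\varepsilon_n^{-1}\big(y_n-(m(y_n)+\varepsilon_n)e\big),$$
and let $p_n$ minimize $q(y_n)$ over $D$. Then (i) and (ii) hold. Property (iii) follows from (2), since $(\varepsilon_nw_n)$ is bounded. □

**Theorem 4.2.** *Let $(f,A)$ be a problem for which neither* (I) *nor* (II) *holds. Let $(L_n)$ be any sequence of continua with $\operatorname{Eff}(f,A)\subseteq L_n\subseteq A$. Then there is an admissible sequence such that*
$$d_H(\operatorname{Eff}_n,L_n)\to0.$$
*If $A$ has infinite dimension, one can take $A_n=A$ for all $n$.*

*Proof.* It suffices to define $(f_n,A_n)$ for $n\ge4$. Let $w_n,p_n,S_n$ be as in Lemma 4.1, and let $(a_k)$ be norm dense in $A$.

If $A$ has infinite dimension, put $\hat A=A_n=A$. Otherwise, since (I) fails, there is a unit vector $u$ not parallel to the affine hull of $A$. In that case put
$$\hat A=A+[0,4]u,\qquad A_n=A+[0,4/n]u,$$
and extend $f$ by $f(x+su)=f(x)+s^2e$. In both cases $(f,\hat A)$ is a problem. Let
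$$\Delta=\operatorname{diam}\hat A,\qquad\Omega=\sup\{qf(z)-qf(z'):\ q\in D,\ z,z'\in\hat A\}.$$

*Step 1. A curve and a coordinate along it.* The point $b_n=x(p_n)$ belongs to $L_n$. Since $L_n$ is a continuum, it contains a finite sequence that starts at $b_n$, has steps of $|\cdot|_w$-length at most $1/n$, and is $1/n$-dense in $L_n$.

Let $\gamma_n:\mathbb R\to A$ be a $C^2$ parametrization of the corresponding polygonal line, stopping at each vertex, which equals $b_n$ on $]-\infty,1]$ and is constant on $[2,\infty[$. Then
$$d_H(\gamma_n([1,2]),L_n)\le1/n.\tag{4}$$
Let $P_n$ be the convex hull of the vertices and of $a_1,\dots,a_n$.

If $A$ has infinite dimension, choose $v_n\in A$ outside the affine hull of $P_n$. Choose a continuous affine function $\tau_n$ with $\tau_n=0$ on $P_n$ and $\tau_n(v_n)=n$, and put
$$\Gamma_n(\theta)=(1-\theta/n)\gamma_n(\theta)+(\theta/n)v_n .$$
In the other case, choose a continuous affine $\tau_n$ with $\tau_n(x+su)=ns$ for $x\in A$, and put $\Gamma_n(\theta)=\gamma_n(\theta)+(\theta/n)u$.

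In both cases $\Gamma_n''$ is bounded on $\mathbb R$, and $\tau_n(\Gamma_n(\theta))=\theta$. Moreover,
$$\Gamma_n(\theta)\in A_n,\qquad\|\Gamma_n(\theta)-\gamma_n(\theta)\|\le4\Delta/n\qquad(0\le\theta\le4).\tag{5}$$
For $0\le\theta\le1$, the point $\Gamma_n(\theta)$ is a convex combination of $b_n$ and a point of $\hat A$, the latter with weight $\theta/n$. Hence
$$qf(\Gamma_n(\theta))\le qf(b_n)+\Omega/n\qquad(q\in D,\ 0\le\theta\le1).\tag{6}$$

*Step 2. The objectives.* We drop the index $n$ from $\tau_n$ and $\Gamma_n$. Put $M=n\Delta$, and choose $\kappa>M+\Omega$ with $2\kappa\ge n\sup\|\Gamma''\|$. The function
$$n\|z-\Gamma(\theta)\|+\kappa\theta^2=\sup_{\|x^*\|\le1}\big[nx^*(z)+\kappa\theta^2-nx^*(\Gamma(\theta))\big]$$
is convex in $(z,\theta)$, because each function in brackets is convex. Therefore
$$h(z)=\max\big\{0,\ n\|z-\Gamma(\tau(z))\|+\kappa\tau(z)^2-M\big\}$$
is convex, continuous and bounded on $A_n$, and it vanishes on $P_n$. With $\theta=\tau(z)$ we have
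$$h(z)\ge h(\Gamma(\theta))=\max\{0,\kappa\theta^2-M\},\tag{7}$$
$$h(z)=h(\Gamma(\theta))+n\|z-\Gamma(\theta)\|\qquad\text{if }\theta\ge1.\tag{8}$$
Choose $N>0$ with $Ne-6\kappa w_n\in C$, and define on $A_n$
$$f_n=f+6\kappa\,\tau\,w_n+\big(h+N\max\{-\tau,0\}\big)e .$$
Then $(f_n,A_n)$ is a problem, and $f_n=f$ on $P_n$. Furthermore,
$$f_n(z)-f(z)\in\mathbb R_+w_n+C\ \text{ for all }z,\qquad f_n(z)-f(z)\in C\ \text{ if }\tau(z)\le0.\tag{9}$$

*Step 3. Admissibility.* Condition (A1) is clear.

By Lemma 4.1(iii), there is $\delta>0$ such that $p_0(y)\ge\delta\|y\|$ on $\mathbb R_+w_n+C$ for all large $n$. Suppose $y_k\in f_{n_k}(A_{n_k})$ and $\|y_k\|\to\infty$. By (9) and the boundedness of $f$, every weak cluster point $d$ of $y_k/\|y_k\|$ satisfies $p_0(d)\ge\delta$. This gives (A2).

For $c\in C$ and $n\ge k$ we have $(a_k,f(a_k)+c)\in\operatorname{epi}f_n$. Such points are dense in $\operatorname{epi}f$, so recovery sequences exist.

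Suppose now that $\operatorname{epi}f_n\ni(z_n,y_n)\rightharpoonup(z,y)$ along a subsequence. Then $z\in A$. For $p\in\operatorname{int}C^*$, Lemma 4.1(iii) and (9) give $p(y_n)\ge pf(z_n)$ for large $n$. Hence $p(y)\ge pf(z)$. Since $\operatorname{int}C^*$ is dense in $C^*$, it follows that $y-f(z)\in C$. Thus (A3) holds.

*Step 4. The range of $\tau$ on $\operatorname{Eff}_n$.* Let $q\in S_n$, $z=x_n(q)$ and $\theta=\tau(z)$. Put $\theta^*=-3q(w_n)\in[0,3]$. By (7),
$$qf_n(z)\ge qf(z)+\kappa(\theta-\theta^*)^2-\kappa\theta^{*2}-M,\qquad qf_n(\Gamma(\theta^*))\le qf(\Gamma(\theta^*))-\kappa\theta^{*2}.$$
Minimality gives $\kappa(\theta-\theta^*)^2\le M+\Omega<\kappa$. Consequently,
$$|\theta-\theta^*|<1,\quad\text{and in particular }\theta<4,\qquad\text{if }q\in S_n.\tag{10}$$
For $q=p_n$ this gives $\theta>2$. For large $n$ we have $p_0(w_n)>0$, so some $q\in D$ satisfies $q(w_n)=0$, and for this $q$ we get $\theta<1$. Since $\operatorname{Eff}_n$ is a continuum and $\tau$ is weakly continuous,
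$$[1,2]\subseteq\tau(\operatorname{Eff}_n)\qquad\text{for large }n.\tag{11}$$

*Step 5. The position of the efficient points.* Let $T_n$ be the set of points of $\operatorname{Eff}_n$ at which $1\le\tau\le4$. If $z=x_n(q)\in T_n$ and $\theta=\tau(z)$, compare the values of $qf_n$ at $z$ and at $\Gamma(\theta)$. By (8), we obtain $n\|z-\Gamma(\theta)\|\le\Omega$. Together with (4), (5) and (11), this yields
$$d_H(T_n,L_n)\le(\Omega+4\Delta+1)/n\qquad\text{for large }n.\tag{12}$$

Let now $z=x_n(q)\notin T_n$ and $\theta=\tau(z)$. We claim that
$$qf(z)\le qf(a_k)+\big(\Omega+2\sup\|f\|\big)/n\qquad(k\le n).\tag{13}$$
If $\theta\le0$ or $q\notin S_n$, then (9) gives
$$qf(z)\le qf_n(z)\le qf_n(a_k)=qf(a_k).$$
Otherwise $q\in S_n$, and $0<\theta<1$ by (10). Comparing $z$ with $\Gamma(\theta)$, and using (7) and (6), we find $qf(z)\le qf(b_n)+\Omega/n$. Since $b_n$ minimizes $p_nf$ on $A$ and $\|q-p_n\|\le1/n$, inequality (13) follows.

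Suppose that $z_n=x_n(q_n)\notin T_n$, $z_n\rightharpoonup z$ and $q_n\rightharpoonup q$ along a subsequence. Then $z\in A$, and $q_nf\to qf$ uniformly on $\hat A$. By (13), $qf(z)\le qf(a_k)$ for all $k$, so $z=x(q)$. By compactness, the $|\cdot|_w$-distance from the points of $\operatorname{Eff}_n\setminus T_n$ to $\operatorname{Eff}(f,A)$ tends uniformly to $0$. Since $\operatorname{Eff}(f,A)\subseteq L_n$, this and (12) complete the proof. □

Propositions 3.2 and 3.3 and Theorem 4.2 together give the main result.

**Theorem 4.3.** *Let $(f,A)$ be a problem. Let $\mathcal L$ be the family of the sets $L$ such that $\operatorname{Eff}_n\to L$ for some admissible sequence.*

(i) *If* (I) *or* (II) *holds, then $\mathcal L=\{\operatorname{Eff}(f,A)\}$.*

(ii) *Otherwise, $\mathcal L$ consists of all the continua $L$ with $\operatorname{Eff}(f,A)\subseteq L\subseteq A$.*

*In particular, $\operatorname{Eff}_n\to\operatorname{Eff}(f,A)$ for all admissible sequences iff* (I) *holds, or* (II) *holds, or every point of $A$ is efficient.*

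**Remark 4.4.** (a) In case (ii), a single admissible sequence can have every member of $\mathcal L$ as a subsequential limit. Apply Theorem 4.2 to a sequence $(L_n)$ that visits each member of a countable dense subfamily of $\mathcal L$ infinitely often.

(b) Passing to approximate solutions does not help. For $\varepsilon>0$ the improvement set $\varepsilon e+K$ is contained in $E$, so its efficient sets contain $\operatorname{Eff}_n$. If $\operatorname{Eff}_n\to A$, they also converge to $A$.

## 5. Weak-weak continuous convergence

In this section $(f,A)$ is a problem and $f$ is continuous for the weak topologies. We call an admissible sequence *ww-admissible* iff, along every subsequence,
$$A_n\ni z_n\rightharpoonup z\quad\Longrightarrow\quad f_n(z_n)\rightharpoonup f(z).\tag{14}$$
Assumption (c) of [13] is (14) with norm convergence in the conclusion.

Conditions (A1) and (14) imply that the $f_n$ are uniformly bounded. They also imply that weak cluster points of sequences in $\operatorname{epi}f_n$ lie in $\operatorname{epi}f$. So a sequence of problems is ww-admissible as soon as it satisfies (A1) and (14) and has recovery sequences.

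For a ww-admissible sequence,
$$q_n\to q\ \text{ in norm in }D\quad\Longrightarrow\quad x_n(q_n)\rightharpoonup x(q).\tag{15}$$
This is proved like Lemma 3.1(ii), with (14) in place of Lemma 3.1(i).

**Proposition 5.1.** (i) *If* (I) *holds or $D$ is norm compact, then $\operatorname{Eff}_n\to\operatorname{Eff}(f,A)$ for every ww-admissible sequence.*

(ii) *If neither holds and $f$ is Lipschitz, there is a ww-admissible sequence such that every point of $A$ is a strong cluster point of a sequence $z_n\in\operatorname{Eff}_n$.*

*Proof.* Part (i) follows from Propositions 3.2 and 3.3 and from (15).

For (ii), the construction of (3), after rescaling, gives $y_n\rightharpoonup0$ and $q_n\in D$ with $q_n(y_n)\le-1$. Let $(a_n)$ be a sequence in $A$ having every point of $A$ as a strong cluster point, and put $P_n=\operatorname{conv}\{a_1,\dots,a_n\}$. Since (I) fails, there is $u_n$ not parallel to the affine hull of $P_n$, with $\|u_n\|\le1/n$.

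Let $A_n=\operatorname{conv}(P_n\cup\{a_n+u_n\})$. Its points are written uniquely as $x+tu_n$, with $0\le t\le1$ and $x\in(1-t)P_n+ta_n$. Let $\Lambda$ be a common Lipschitz constant of the functions $qf$, $q\in D$. Define
$$f_n(x+tu_n)=f(x)+\frac{t^2}{n}e+Mty_n,\qquad M=2+\Lambda\operatorname{diam}A.$$
These problems satisfy (A1) and (14), and $f_n$ agrees with $f$ on $P_n$. So they form a ww-admissible sequence. Moreover,
$$q_nf_n(x+tu_n)-q_nf_n(a_n+u_n)\ge(1-t)(M-\Lambda\operatorname{diam}A-2)=0.$$
Hence $a_n+u_n\in\operatorname{Eff}_n$. □

Although any point can be reached in this way, the shape of the limit sets is now restricted.

**Definition 5.2.** Let $g:A\to\mathbb R$ be strictly convex and weakly continuous. A *$g$-arc* is a continuum $Z\subseteq A$ that contains the minimizer of $g$ and satisfies
$$\min_{\operatorname{conv}F}g=\min_Fg\qquad\text{for every nonempty finite }F\subseteq Z.$$

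Put $J(x,y)=\frac12g(x)+\frac12g(y)-g\big(\frac{x+y}2\big)$. On a $g$-arc we have
$$J(x,y)\le\tfrac12|g(x)-g(y)|.\tag{16}$$
So $g$ is injective on $Z$, and it maps $Z$ homeomorphically, for the weak topology, onto a compact interval, possibly reduced to a point. Also, weak compactness shows that
$$\forall\,\varepsilon>0\ \ \exists\,\delta>0:\qquad x,y\in A,\ J(x,y)\le\delta\ \Longrightarrow\ |x-y|_w\le\varepsilon.\tag{17}$$

**Theorem 5.3.** *Let $\operatorname{Eff}_n\to L$ for a ww-admissible sequence. Then, for every $p\in D$, the set $L$ is a union of $pf$-arcs. In particular, $L$ is arcwise connected in the weak topology.*

*Proof.* Let $z\in L$, and choose $q_n\in D$ with $x_n(q_n)\rightharpoonup z$. For $0\le\lambda\le1$, put
$$z_n(\lambda)=x_n((1-\lambda)p+\lambda q_n).$$
Along a subsequence, the continua $z_n([0,1])$ converge to a continuum $Z\subseteq L$. It contains $z$, and it contains $x(p)$ by (15).

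Let $\lambda<\lambda'$. Combining the minimality inequalities at these two parameters, we get
$$q_nf_n(z_n(\lambda'))\le q_nf_n(z_n(\lambda)).$$
By convexity, $q_nf_n(y)\le q_nf_n(z_n(\lambda))$ for every $y\in\operatorname{conv}z_n([\lambda,1])$. The minimality of $z_n(\lambda)$ then gives
$$pf_n(y)\ge pf_n(z_n(\lambda))\qquad\forall\,y\in\operatorname{conv}z_n([\lambda,1]),\tag{18}$$
the case $\lambda=1$ being trivial.

Let $y_1,\dots,y_r\in Z$, and write $y_i$ as the weak limit of $z_n(\lambda_{n,i})$. Along a further subsequence, the smallest of the parameters $\lambda_{n,i}$ always has the same index $j$. By (18) and (14), $pf\ge pf(y_j)$ on $\operatorname{conv}\{y_1,\dots,y_r\}$. Thus $Z$ is a $pf$-arc. □

For a converse, we first approximate a $g$-arc by a path of minimizers.

**Lemma 5.4.** *Let $Z$ be a $g$-arc and $\varepsilon>0$. There are a finite set $F\subseteq Z$, a continuous convex function $k:X\to[0,\infty[$ and $S>0$ with the following property. If $P$ is compact and convex, $F\subseteq P\subseteq A$, and $y(s)$ minimizes $g+sk$ on $P$, then*

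(i) *every $y(s)$, $s\ge0$, is within $|\cdot|_w$-distance $\varepsilon$ of $Z$;*

(ii) *every point of $Z$ is within $|\cdot|_w$-distance $\varepsilon$ of some $y(s)$ with $0\le s\le S$.*

*Proof.* Let $\delta$ correspond to $\varepsilon/2$ in (17). Choose $F=\{x_0,\dots,x_N\}\subseteq Z$ so that the values $g(x_i)$ increase from $\min_Zg$ to $\max_Zg$ in steps of size at most $\delta$. By (16), $F$ is $\varepsilon/2$-dense in $Z$.

Put $Q_i=\operatorname{conv}\{x_i,\dots,x_N\}$, so that $g\ge g(x_i)$ on $Q_i$. For $\Lambda>1$ define, with norm distances,
$$k=\sum_{i=1}^N\Lambda^{-2i}\operatorname{dist}(\cdot,Q_i),\qquad S=\Lambda^{2N+1}.$$
Given $s\ge0$, let $i$ be the largest index in $\{1,\dots,N\}$ with $s\Lambda^{-2i}\ge\Lambda$, and let $i=0$ if there is none. Every index occurs for some $s\le S$. For $i+2\le j\le N$ we have $s\Lambda^{-2j}<1/\Lambda$. Comparing $y=y(s)$ with $x_{\min\{i+1,N\}}$, we therefore obtain
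$$g(y)+sk(y)\le g(x_i)+\delta+N\operatorname{diam}A/\Lambda.\tag{19}$$
If $i\ge1$, it follows that $\operatorname{dist}(y,Q_i)=O(1/\Lambda)$, uniformly in $s$ and $P$. The function $g$ is uniformly continuous on $A$, since it is weakly continuous on a weakly compact set. Hence
$$g\big(\tfrac{y+x_i}2\big)\ge g(x_i)-o(1)\qquad(\Lambda\to\infty),$$
again uniformly. This inequality is trivially true for $i=0$.

Together with (19), it gives $J(y,x_i)\le\delta/2+o(1)$. So, for $\Lambda$ large, $|y(s)-x_i|_w\le\varepsilon/2$ for all $s$ and $P$. Both assertions follow. □

**Theorem 5.5.** *Assume that*

(i) $Y=\mathbb R\times\ell^2$, $K=C=\{(t,\omega):t\ge\|\omega\|\}$ *and* $e=(1,0)$;

(ii) $f=g\,e$, *where $g$ is strictly convex and weakly continuous on $A$;*

(iii) $\dim X=\infty$, *or* $\dim A\le\dim X-3$.

*Then a set $L$ is the limit of $\operatorname{Eff}_n$ for some ww-admissible sequence iff it is a nonempty weakly closed union of $g$-arcs.*

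*Proof.* Necessity follows from Theorem 5.3. For sufficiency, we may assume that $\min g=0$, and we put $G=\max g$. Let $(a_k)$ be dense in $A$, and fix $n$.

Choose $g$-arcs $Z_1,\dots,Z_m\subseteq L$, with $m\ge2$ and repetitions allowed, whose union is $1/n$-dense in $L$. Lemma 5.4 with $\varepsilon=1/n$ gives sets $F_j$, functions $k_j$ and a common $S$. Let $P$ be the convex hull of the sets $F_j$ and of $a_1,\dots,a_n$. Let $y_j(s)$ minimize $g+sk_j$ on $P$.

Let $\sigma_1,\dots,\sigma_{2m}$ be the consecutive vertices of a regular polygon inscribed in the unit circle of $\mathbb R^2$. For $x\in P$ put
$$W(x)=\{v\in\mathbb R^2:\ \langle\sigma_{2j},v\rangle\ge-1+\beta k_j(x),\ \ \langle\sigma_{2j-1},v\rangle\ge-1,\ \ 1\le j\le m\}.$$
We choose $\beta>0$ so small that each $W(x)$ contains $0$ and has a vertex for each pair of consecutive constraints. All these polygons lie in the disc of radius $\sqrt2$.

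Every $\sigma\in\mathbb R^2$ can be written as $\alpha\sigma_{2j}+\alpha'\sigma_{2j\pm1}$, with $\alpha,\alpha'\ge0$ and indices taken modulo $2m$. Then
$$\min_{v\in W(x)}\langle\sigma,v\rangle=\alpha\beta k_j(x)-\alpha-\alpha'.\tag{20}$$

By (iii), there is an injective linear map $u:\mathbb R\times\mathbb R^2\to X$ whose range meets the span of $P-P$ only at $0$. We scale it so that $\|u(t,v)\|\le1/n$ for $0\le t\le G$ and $\|v\|\le\sqrt2$. The set
$$A_n=\{x+u(t,v):\ x\in P,\ 0\le t\le G,\ v\in W(x)\}$$
is compact and convex.

Choose $\rho\in\,]0,1[$ with $\beta/(2\sqrt\rho)\ge S$, and let $\eta\in\,]0,1/n[$ be fixed below. With $(e_i)$ the unit vectors of $\ell^2$, define
$$f_n(x+u(t,v))=\Big(g(x)+\eta(t^2+\|v\|^2),\ \ (1-\rho)(t-g(x))e_{3n}+v_1e_{3n+1}+v_2e_{3n+2}\Big).$$
At two distinct points, the difference appearing in the definition of strict $C$-convexity has the form $(d+\eta d',-(1-\rho)d\,e_{3n})$, where $d,d'\ge0$ are not both zero. It belongs to $\operatorname{int}C$, so $(f_n,A_n)$ is a problem.

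Condition (A1) is clear. Condition (14) holds because $g$ is weakly continuous and the $\ell^2$-components tend weakly to $0$. The points $a_k+u(g(a_k),0)$ converge strongly to $a_k$, and their images converge strongly to $f(a_k)$. By density, recovery sequences exist. So the sequence is ww-admissible.

Here $D=\{(1,\omega):\|\omega\|\le1\}$. For $q=(1,\omega)$ put
$$r=\omega_{3n},\qquad\sigma=(\omega_{3n+1},\omega_{3n+2}),\qquad c=1-(1-\rho)r\ge\rho.$$
Then
$$qf_n=c\,g(x)+(1-\rho)rt+\langle\sigma,v\rangle+\eta(t^2+\|v\|^2).$$
The last term lies in $[0,\eta(G^2+2)]$. By (20), the minimum of the other terms over $(t,v)$ equals $c\,(g+sk_j)(x)$ plus a constant, where $s=\alpha\beta/c$. Hence the $P$-component $x$ of $x_n(q)$ minimizes $g+sk_j$ on $P$ up to an error $\eta(G^2+2)/\rho$. By convexity of $k_j$, it follows that
$$J(x,y_j(s))\le\eta(G^2+2)/(2\rho).$$
By (17), we can fix $\eta$ so small that
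$$|x_n(q)-y_j(s)|_w\le2/n\qquad\text{for all }q\in D.$$
In particular, every point of $\operatorname{Eff}_n$ is within $3/n$ of $L$.

Finally, fix $j$ and take $\sigma=\alpha\sigma_{2j}$ and $r=\sqrt{1-\alpha^2}$, with $0\le\alpha\le\sqrt\rho$. Then $c\le\rho+\alpha^2$. As $\alpha$ varies, $s$ therefore takes all values between $0$ and $\beta/(2\sqrt\rho)\ge S$. By Lemma 5.4(ii), every point of $L$ is within $4/n$ of $\operatorname{Eff}_n$. Thus $\operatorname{Eff}_n\to L$. □

**Remark 5.6.** The three convergences considered in [13] give three different answers for one and the same problem. Let $Y$ and $C=K$ be as in Theorem 5.5. Let $A$ be the closed unit disc of a plane through the origin of the Euclidean space $\mathbb R^5$, and let $f=ge$ with $g(x)=\|x\|^2$.

- If an admissible sequence converges weak-strong continuously, the only limit of its efficient sets is $\{0\}$, by [13, Theorem 5.29].
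- The limits for ww-admissible sequences are the nonempty closed unions of $g$-arcs. An example is the union of the radii ending in a Cantor set.
- The limits for admissible sequences are all the continua in $A$ that contain $0$.

The union of one radius and the boundary circle belongs to the third class and is arcwise connected. It does not belong to the second class, because $g$ is injective on each $g$-arc.
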